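# Joint Data Compression and Caching on Trees: Approximation Schemes under a Bounded Cost Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to compress and cache data in a tree network so as to maximize the latency saved, subject to cache capacities and an energy budget. Li, Zafari, Towsley, Leung and Swami gave a $(1-1/e)$ guarantee for this problem. We raise the factor to $1-\epsilon$, in a running time governed by one hardware parameter, the ratio $\chi$ between per-bit energy costs. For fixed $\epsilon$, the time is polynomial when $\chi$ is bounded and quasi-polynomial when $\chi$ is polynomial in the network size. The tree, data sizes, request counts, latencies and capacities are arbitrary. Capacities are met exactly, and the budget is met up to a tolerance that may be exponentially small.

Restrictions on $\chi$ are necessary. For polynomial $\chi$, the Exponential Time Hypothesis rules out a polynomial-time scheme. For unrestricted $\chi$, some constant factor is NP-hard to achieve.

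## 1 Introduction

Sensors and mobile devices produce large amounts of data at the network edge, where energy and storage are scarce. Compression and caching both deliver these data faster, but they draw on the same energy supply. They also interact, because compression determines how much cache space an item needs.

We work in the model of Li et al. [1]. The leaves of a tree generate data, and requests arrive at the root. Every node on the way may compress an item, and one of them may cache it. The objective is the *compression and caching gain*, the reduction in total latency. The main result of [1] is a $(1-1/e)$-approximation of this gain. Is the loss of $1/e$ inherent?

The answer depends on the *cost ratio* $\chi$. This is the largest per-bit reception, transmission or compression cost, divided by the smallest per-bit transmission or storage cost. It describes the hardware, not the topology or the workload. The homogeneous simulation parameters of [1] have $\chi=1$.

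Our contributions are as follows. Both algorithms meet the budget up to an additive tolerance $\zeta$, which enters the running time only through its bit length.

- For bounded $\chi$, we give a deterministic polynomial-time $(1-\epsilon)$-approximation on trees of any depth (Theorem 2(a)).
- For polynomially bounded $\chi$, we obtain the same factor in quasi-polynomial time (Theorem 2(b)).
- We show that the second scheme cannot be made polynomial under the Exponential Time Hypothesis (ETH). For unrestricted $\chi$, there is no polynomial-time scheme unless P = NP (Theorem 1).

For unrestricted $\chi$, we do not improve the factor $1-1/e$ in polynomial time.

Section 2 reviews earlier work. Section 3 gives the model and the lower bounds, Section 4 develops the algorithms, and Section 5 concludes.

## 2 Related Work

Cache placement without compression has $(1-1/e)$-approximations based on submodularity and pipage rounding [3, 4], and it is NP-hard in hierarchical networks [5]. Zafari et al. [2] add compression and minimize energy by branch and bound, without a polynomial time bound.

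Items of unequal size bring the problem close to generalized assignment. There, the factor $1-1/e$ [6] was improved by a small constant in [7], and budgeted variants are treated in [8, 9]. Approximation schemes are known for multiple knapsack [10] and for makespan scheduling with tree restrictions [11]. Neither scheme allows sizes to be reduced at a cost charged to a common budget.

The closest work is [1], and we know of no better guarantee for its problem. We differ from it in two respects. First, the guarantee is $1-\epsilon$ under the stated bounds on $\chi$. Second, [1] rounds a continuous relaxation, whereas we use dynamic programming. Our proofs use no result of [1].

Several of our tools are standard:

- enumerating the most profitable items [12] and rounding profits [13];
- linear grouping [14];
- recursive splitting with rounded profiles, as for unsplittable flow [15].

Our reduction uses the choice between one large and several small items, familiar from hardness proofs for generalized assignment [16]. It also encodes assignment restrictions by exponentially scaled numbers, as in low-rank scheduling [17]. The main new ingredients are Lemmas 3 and 4. They show that each item competes for space in only a short window of its path.

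## 3 Model

The network is a tree with $N$ nodes, sink $s$ and $K$ leaves. Leaf $k$ generates *item* $k$. We write $p(v)$ for the parent of $v$, and $u\preceq v$ if $v$ is $u$ or lies above $u$. All inputs are rational, and logarithms are to base 2.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $y_k>0$, $R_k\ge1$ | size of item $k$ and its number of requests |
| $S_v\ge0$ | cache capacity of node $v$ |
| $l_v\ge0$ | latency of the link from $v$ to $p(v)$, with $l_s=0$ |
| $d_v$ | total latency $\sum_{w\succeq v}l_w$ |
| $\rho_v\ge0$, $\tau_v>0$, $\kappa_v>0$ | per-bit reception, transmission and compression costs ($\varepsilon_{vR},\varepsilon_{vT},\varepsilon_{vC}$ in [1]) |
| $\omega>0$ | cost of storing one bit for one period ($w_{ca}T$ in [1]) |
| $W$ | energy budget |

### 3.1 Compression and Caching Costs

A *plan* for item $k$ specifies the volume $z_{k,v}$ leaving each node $v\succeq k$, and at most one cache $v_k\succeq k$. Let $z^-_{k,v}$ be the volume entering $v$, with $z^-_{k,k}=y_k$. The compression ratio $z_{k,v}/z^-_{k,v}$ must lie in $(0,1]$. Put

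$$f_v(\delta)=\rho_v+\tau_v\delta+\kappa_v(1/\delta-1),\qquad c_k=\omega+(R_k-1)\tau_k .$$

The energy that [1] charges against the budget is

$$E_k=R_k\sum_{v\succeq k}z^-_{k,v}\,f_v\!\left(z_{k,v}/z^-_{k,v}\right)+c_kz_{k,v_k}. \tag{1}$$

The last term is absent for an uncached item. The cost ratio is

$$\chi=\frac{\max_v\max\{\rho_v,\tau_v,\kappa_v\}}{\min\{\omega,\ \min_v\tau_v\}}\ \ge 1 .$$

### 3.2 Latency Performance

Without compression or caching, item $k$ has latency $g_k=R_ky_kd_k$. A plan saves

$$G_k=g_k-R_k\sum_{v\succeq v_k}l_vz_{k,v}. \tag{2}$$

For an uncached item, the sum runs over all $v\succeq k$.

### 3.3 Optimization

Written in terms of volumes, the problem of [1] is

$$\max\ \sum_kG_k\qquad\text{s.t.}\qquad\sum_kE_k\le W,\qquad\sum_{k:\,v_k=v}z_{k,v}\le S_v\ \text{ for all }v. \tag{3}$$

We assume that (3) is feasible and call its value OPT.

**Definition 1.** An *$(\epsilon,\zeta)$-solution* satisfies all capacity constraints, uses energy at most $W+\zeta$, and has gain at least $(1-\epsilon)\mathrm{OPT}$.

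Let $L$ be the total bit length of the instance, $\epsilon$ and $\zeta$. The tolerance $\zeta$ is numerical: even on a star, testing feasibility requires comparing a sum of square roots with $W$ (see Lemma 1). If the budget $W-\zeta$ is feasible, running our algorithms with it meets $W$ exactly and approximates the optimum for $W-\zeta$.

### 3.4 Complexity Analysis

We use the following consequence of Dinur's quasi-linear PCP theorem and degree reduction [18], combined with the graph construction of [19]. There is a constant $c_0>0$ and a polynomial-time map from 3SAT formulas with $\nu$ clauses to bounded-degree graphs with $n\le\nu\log^{O(1)}\nu$ vertices, together with a threshold $\alpha_0$. The independence number $\alpha$ is at least $\alpha_0$ if the formula is satisfiable, and at most $\alpha_0-c_0n$ otherwise. Under ETH, 3SAT cannot be solved in time $2^{o(\nu)}$ [20].

**Theorem 1.** There is a constant $\epsilon_0>0$ with the following properties.

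(a) Computing an $(\epsilon_0,1)$-solution is NP-hard.

(b) Under ETH, it cannot be done in time $N^{O(\log^{1-c}N)}$ for any $c\in(0,1)$. This holds even if every input number is a ratio of integers bounded by $N^{O(1)}$, so that $\chi\le N^{O(1)}$.

*Proof.* Take a graph as above with $m$ edges, and integers $a,b$ with $ab\ge m$. Give the edges distinct labels $(i,t)\in\{0,\dots,a-1\}\times\{1,\dots,b\}$, using $i=a-1$ at least once. Put $q=10m$ and $W=3m+1$.

**Construction.** The *trunk* is a path ending at the sink. An edge $e$ with label $(i,t)$ contributes $q^{2i}$ trunk nodes, called $e$-nodes, with

$$S=q^{-i}(1-q^{2t-2b-2}),\qquad \kappa=q^{b-a+2-t}.$$

The trunk is ordered so that $t$ does not decrease towards the sink.

For each graph vertex, the lowest trunk node has a child of capacity $2mq^a$, called a *vertex node*. The children of a vertex node are leaves of capacity zero. One of them generates a *big* item with $y=2mq^a$, $R=1$ and $g=1$. For each incident edge $e$ with label $(i,t)$, another $q^{2i}$ leaves generate $e$-items with

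$$y=q^{-i}(1+q^{2t-2b-2}),\qquad R=q^{a+b-i-t},\qquad g=q^{-2i}.$$

Leaf links have latency $g_k/(R_ky_k)$, and all other links have latency zero. A cached item therefore gains exactly $g_k$.

Off the trunk, $\kappa=q^{a+b+2}$. All $\rho_v$, all $\tau_v$ and $\omega$ equal $1/((2N+1)\sum_kR_ky_k)$. Hence everything except compression costs at most 1 in total.

**Lower bound on the gain.** Let $U$ be a maximum independent set. A vertex node in $U$ stores its big item, and every other vertex node stores all its edge items. Send each remaining $e$-item to its own $e$-node, and compress it only there. This costs

$$R\kappa(y-S)\,y/S=2q^{-2i}y/S\le3q^{-2i}$$

per item, so at most 3 per edge. Thus $\mathrm{OPT}\ge2m+\alpha$.

**Upper bound on the gain.** Consider a solution with energy at most $W+1\le5m$. Removing volume $x$ from item $k$ at node $v$ costs at least $R_k\kappa_vx$. So the total volume removed off the trunk is less than $q^{-a}$. It follows that a vertex node storing its big item stores nothing else. Since $g_k\le y_k$, it also follows that uncached items gain at most $1/q$ in total.

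Call an item *wasteful* if $E_k\ge qg_k$. Wasteful items gain at most $5m/q$ in total. Since $\kappa$ does not increase towards the sink, an item stored with volume $z$ at a trunk node labeled $(i',t')$ has

$$E_k\ge R_k\,q^{b-a+2-t'}(y_k-z).$$

A big item on the trunk therefore has $E_k\ge q^2$ and is wasteful. An $e$-item labeled $(i,t)$ has

$$E_k/g_k\ge q^{2b+2-t-t'}\,q^i(y_k-z).$$

If $z\le q^{-i}/2$, this is at least $q^2/2\ge q$, which covers the case $i'>i$. If $i'=i$ and $t'\ne t$, it is at least $q^{t-t'}+q^{t'-t}>q$.

So a non-wasteful $e$-item on the trunk has volume above $q^{-i}/2$. It lies either in an $e$-node, which can hold only one such item, or in a node with $i'<i$. In the second case, its gain per unit volume is at most $2q^{-i'-1}$. The nodes of one edge with first label $i'$ have total capacity at most $q^{i'}$. Hence items in the second case gain at most $2m/q$ in total.

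These three exceptional contributions sum to $(7m+1)/q<1$. Let $U$ now be the set of vertices whose nodes store their big items, and let $e(U)$ count the edges inside $U$. Apart from the exceptions, an edge inside $U$ contributes at most 1, and any other edge at most 2. The gain is therefore less than

$$2m+|U|-e(U)+1\le2m+\alpha+1 .$$

**Choice of parameters.** Since $m=O(n)$, an $(\epsilon_0,1)$-solution determines $\alpha$ within $O(\epsilon_0n)+1$. For small $\epsilon_0$ and large $n$, this decides satisfiability.

For (a), take $a=1$ and $b=m$. The instance then has polynomial bit length.

For (b), take $a=b=\lceil\sqrt m\rceil$. Then $N\ge q^{2a-2}$, so all numerators and denominators are $N^{O(1)}$. Also $\log N=O(\sqrt n\log n)$, so the stated running time would be $2^{o(\nu)}$. ∎

## 4 Approximation Algorithm

**Theorem 2.** For every feasible instance of (3), every $\epsilon\in(0,1/2]$ and every $\zeta>0$, an $(\epsilon,\zeta)$-solution can be computed deterministically within either of the following time bounds:

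(a) $\ 2^{O(\chi\log^2(\chi/\epsilon))}\,(L\chi/\epsilon)^{O(1/\epsilon)}$;

(b) $\ (L\chi/\epsilon)^{O(\epsilon^{-3}\log^4(N\chi/\epsilon))}$.

We assume $\epsilon\le1/100$ and prove the factor $1-45\epsilon$. Replacing $\epsilon$ by $\epsilon/50$ then gives the theorem.

Choose the unit of energy so that the denominator of $\chi$ is 1. Then $\tau_v\ge1$, $\omega\ge1$, $c_k\ge R_k$, and $\rho_v,\tau_v,\kappa_v\le\chi$. Set

$$H=\lceil12\chi\rceil,\qquad\eta=\frac\epsilon H,\qquad J=\left\lceil\log\frac{\log(2K/\eta)}{\epsilon}\right\rceil,\qquad B=J+H\left\lceil\log\frac{4H^3}{\epsilon^2}\right\rceil .$$

### 4.1 Properties of the Problem Formulation

Most of the budget may be needed just to deliver the data, so we first subtract that part. Put $A_{p(s)}=0$ and define, from the sink downwards,

$$a_v=\tau_v+A_{p(v)},\qquad\delta_v=\min\{1,\sqrt{\kappa_v/a_v}\},\qquad A_v=\rho_v+a_v\delta_v+\kappa_v(1/\delta_v-1).$$

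Let $m_v=\kappa_v/\delta_v^2=\max\{a_v,\kappa_v\}$.

The *natural plan* uses the ratio $\delta_v$ at every node and no cache. Denote its volumes by $n_{k,v}$. For any plan, put $\hat z_{k,v}=\delta_vz^-_{k,v}$. The plan is *reduced* if $z_{k,v}\le\hat z_{k,v}$ for all $v$. In a reduced plan, $\hat z_{k,v}/n_{k,v}$ is at most 1 and does not increase towards the sink. We drop subscripts when they are clear.

**Lemma 1.** The *excess* $X_k=E_k-R_ky_kA_k$ satisfies

$$X_k=R_k\sum_{v\succeq k}\Theta_v+c_kz_{v_k},\qquad\Theta_v=\frac{m_v\hat z_v^2}{z_v}-(m_v+a_v)\hat z_v+a_vz_v\ \ge0. \tag{4}$$

In a reduced plan, $\Theta_v\ge m_v(\hat z_v-z_v)^2/z_v$. Every plan can be made reduced without increasing its excess or any volume.

*Proof.* Expanding gives $z_v^-f_v(z_v/z_v^-)=\Theta_v+z_v^-A_v-z_vA_{p(v)}$, and the last two terms telescope along the path.

Next, $\Theta_v=(\hat z_v-z_v)(m_v\hat z_v/z_v-a_v)$. If $z_v\le\hat z_v$, the stated lower bound follows from $m_v\ge a_v$. If $z_v>\hat z_v$, then $\delta_v<1$, so $m_v=a_v$ and again $\Theta_v\ge0$.

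Lowering a ratio to $\delta_v$ makes $\Theta_v$ zero and scales down all later volumes and terms. ∎

In particular, the natural plan has excess zero. *Resetting* an item will mean giving it this plan.

**Lemma 2.** We have $1\le a_v\le m_v\le H/2$ and $\sum_{w\succeq v}n_{k,w}\le(H/2)\,n_{k,v}$. Natural volumes fall by a factor of at least 2 over any $H$ hops.

*Proof.* The ratio $\delta_v$ minimizes $a_v\delta+\kappa_v/\delta$ on $(0,1]$. Comparing with $\delta=1/2$ gives $A_v\le2\chi+(\chi+A_{p(v)})/2$. By induction $A_v\le5\chi$, so $m_v\le6\chi\le H/2$.

For $v\ne s$ we have $a_v\ge1+a_{p(v)}\delta_{p(v)}$, that is, $a_vn_v\ge n_v+a_{p(v)}n_{p(v)}$. Hence $\sum_{w\succeq v}n_w\le a_vn_v$. The last claim follows because the $n_w$ do not increase along the path. ∎

The next lemma says that caching has an unavoidable energy cost, and that shrinking a cached item is cheap by comparison.

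**Lemma 3.** Consider a reduced plan for item $k$ with cache $v$.

(a) $X_k\ge R_kn_{k,v}/(2H)$.

(b) For any $\beta>0$, the stored volume can be divided by $1+\beta$, with new excess at most $(1+H\beta)X_k$.

(c) Suppose the path of $k$ has a node $u$ exactly $J$ hops below $v$. Then the stored volume can be divided by $(1+\epsilon)^{2^J}\ge2K/\eta$, with new excess at most $(1+\epsilon)X_k+H^2R_k\hat z_{k,u}$.

In (b) and (c), the plan stays reduced and its gain does not decrease.

*Proof.* (a) Put $t_w=z_w/n_w$ and $t_w^-=\hat z_w/n_w$. Lemma 1 gives $\Theta_w\ge n_w(t_w^--t_w)^2$. Over the path from $k$ to $v$, the differences $t_w^--t_w$ sum to $1-t_v$. Over the same path, $\sum1/n_w\le2H/n_v$ by Lemma 2. The Cauchy–Schwarz inequality and $c_k\ge R_k$ now give

$$\frac{X_k}{R_k}\ge n_v\left(\frac{(1-t_v)^2}{2H}+t_v\right)\ge\frac{n_v}{2H}.$$

(b) Divide all volumes at and above $v$ by $1+\beta$. In (4), only $\Theta_v$ can grow, and it grows by at most $\beta m_v\hat z_v^2/z_v$. Since $\hat z^2\le2(\hat z-z)^2+2z^2$,

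$$R_km_v\hat z_v^2/z_v\le R_k(2\Theta_v+Hz_v)\le HX_k .$$

(c) Let $u=u_0,u_1,\dots,u_J=v$ be the path from $u$ to $v$. Divide the volume leaving $u_i$ by $(1+\epsilon)^{2^i}$, and all volumes above $v$ by $(1+\epsilon)^{2^J}$.

At $w=u_i$ with $i\ge1$, the quantity $\hat z_w^2/z_w$ is unchanged. So $\Theta_w$ grows by at most $(m_w+a_w)\hat z_w\le H\hat z_w$. At $u$, the growth is at most $\epsilon m_u\hat z_u^2/z_u\le\epsilon\Theta_u+H\hat z_u$. No other term grows. Finally, $\sum_{w\succeq u}\hat z_w\le(H/2)\hat z_u$ by Lemma 2. ∎

### 4.2 Convex Subproblems

Once the caches are fixed, the gain and the loads are affine in the volumes. The energy is convex, since it is an affine function plus nonnegative multiples of terms $x^2/y$.

We use the ellipsoid method [21] in the following form. Given a rational polytope on which all volumes are at least $z_{\min}>0$, one can detect that it is empty, or find a rational point of it that minimizes such a function within additive error $\theta$. The time is polynomial in the input length, $\log(1/z_{\min})$ and $\log(1/\theta)$.

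All programs below range over reduced plans, with a sufficiently small $z_{\min}=2^{-\mathrm{poly}(L)}$.

**Rational ratios.** Go down the tree from the sink. Whenever $\kappa_v<a_v$, raise $\kappa_v$ by a factor of at most $1+\min\{1,\zeta/(4W)\}$, so that $\delta_v$ becomes a dyadic rational of $O(L)$ bits. Since $A_v=\rho_v+a_v\delta_v(2-\delta_v)$, all derived numbers then have polynomial length.

No energy decreases, the energy of an optimal solution rises by at most $\zeta/4$, and $\chi$ at most doubles. From now on we use this modified instance and its value of $\chi$. OPT still refers to the original instance.

**A reference solution.** If all $g_k$ vanish, the natural plans are optimal. Otherwise take an optimal solution. Take also the solution with the same caches in which every volume equals

$$\min\Big\{\min_ky_k/2,\ \min_{v:S_v>0}S_v/K\Big\}.$$

The second solution respects the capacities, gains at least $\sum_kg_k/2$, and uses energy at most $2^{\mathrm{poly}(L)}$.

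Form the convex combination that gives the second solution a sufficiently small weight $2^{-\mathrm{poly}(L)}$, and make it reduced. This *reference solution* respects the capacities, uses energy at most $W+\zeta/2$, and has gain $G^*\ge(1-\epsilon)\mathrm{OPT}$. Its volumes and $G^*$ are at least $2^{-\mathrm{poly}(L)}$. The later applications of Lemma 3 preserve a bound of this form.

**Enumeration.** Let $\gamma_k$ be the reference gain of item $k$. We guess the following data.

1. A power of two $G$ with $G^*\le G<2G^*$.
2. The *large* items, those with $\gamma_k>\epsilon G$, together with their caches and their total gain rounded down to a multiple of $\epsilon G$. There are at most $1/\epsilon$ of them. The other items are *small*.
3. The largest number $\Delta=(\zeta/4)(1+\epsilon)^i$ not exceeding $\max\{X^*,\zeta/4\}$, where $X^*$ is the reference excess of the small items.
4. For each cache $v$ holding a large item, the reference load of small items at $v$, rounded down to a power $\bar S_v$ of $1+\eta$. If that load is zero, $\bar S_v=0$. At all other nodes, $\bar S_v=S_v$.

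There are $(L\chi/\epsilon)^{O(1/\epsilon)}$ guesses.

> **Algorithm 1.** For every guess, do the following.
>
> **Step 1.** Minimize the energy of the large items within error $\zeta/4$, subject to the guessed caches, the guessed gain and the capacities $S_v-\bar S_v$.
>
> **Step 2.** Using Lemma 5 or Lemma 6 below, choose plans for the small items with loads at most $\bar S_v$ and total excess at most $\Delta$.
>
> Return the best solution found whose energy is at most $W+\zeta$.

For the correct guess, the reference plans are feasible in Step 1. Since $\Delta\le X^*+\zeta/4$, the two steps together use energy at most $W+\zeta$. We fix this guess from now on and put $\lambda=\Delta/G$.

### 4.3 Rounding

The *anchor* $o_k$ of a small item is the lowest node $v\succeq k$ with

$$R_kn_{k,v}\le2H\lambda\min\{g_k,G\}/\epsilon. \tag{5}$$

If there is no such node, $o_k=s$. Anchors can be computed from the guess.

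**Lemma 4.** There are reduced plans for the small items, and numbers $\gamma'_k\in\{0,\gamma_k\}$ with $\gamma'_k\le G_k$, such that, summing over the small items,

$$\sum\gamma'_k\ge\sum\gamma_k-14\epsilon G,\qquad\sum X_k\le(1-2\epsilon)\Delta .$$

Each item cached at a node $v$ is either *light*, with volume at most $\eta\bar S_v/K$, or *heavy*. The heavy items at $v$ occupy at most $(1-4\eta)\bar S_v$, and each of them has the following properties.

(i) $\gamma'_k\ge\epsilon G/K$.

(ii) $v$ lies between $0$ and $B-1$ hops above $o_k$.

(iii) If $u\succeq o_k$ lies more than $J$ hops below $v$, then $\epsilon^2\Delta/(KH^2)\le R_kz_{k,u}\le2H\Delta/\epsilon$.

*Proof.* Start from the reference plans. Their total excess is at most $(1+\epsilon)\Delta$, and their loads are at most $(1+\eta)\bar S_v$.

Reset every item with $\gamma_k<\epsilon G/K$ or $X_k>\lambda\gamma_k/\epsilon$. This loses at most $3\epsilon G$.

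Next, reset items of positive excess in increasing order of $\gamma_k/X_k$, until at least a $10\epsilon$ fraction of the remaining excess is gone. The last of these items has $\gamma_k\le\epsilon G$, and the earlier ones carry at most $10\epsilon G$. Put $\gamma'_k=0$ for all reset items and $\gamma'_k=\gamma_k$ otherwise.

Now consider an item still cached at some node $v$. Suppose its path has a node $u'$ exactly $J$ hops below $v$, and

$$H^2R_k\hat z_{k,u'}\le\epsilon\lambda\gamma_k. \tag{6}$$

Then apply Lemma 3(c), which makes the item light. Otherwise call the item heavy and apply Lemma 3(b) with $\beta=6\eta$.

The heavy load at $v$ becomes at most $(1+\eta)\bar S_v/(1+6\eta)\le(1-4\eta)\bar S_v$. The total excess is at most

$$(1+6\epsilon)(1-10\epsilon)(1+\epsilon)\Delta+\epsilon\Delta\le(1-2\epsilon)\Delta .$$

Property (i) follows from the first reset.

For (ii), Lemma 3(a) and the first reset give $R_kn_{k,v}\le2H\lambda\gamma_k/\epsilon$. So (5) holds at $v$, and $o_k\preceq v$. Suppose that $v$ is at least $B$ hops above $o_k$. Since $B\ge H$, Lemma 2 gives $n_{k,v}\le y_k/2$, and so $\gamma_k\ge g_k/2$ by (2). The node $u'$ is at least $B-J$ hops above $o_k$. By Lemma 2 again,

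$$R_k\hat z_{k,u'}\le\frac{\epsilon^2}{4H^3}\cdot\frac{2H\lambda g_k}{\epsilon}\le\frac{\epsilon\lambda\gamma_k}{H^2}.$$

This is (6), a contradiction.

For (iii), note that Lemma 3(b) changes no volume below $v$. The upper bound follows from (5). The lower bound follows from $z_{k,u}\ge\hat z_{k,u'}$, the failure of (6), and (i). ∎

### 4.4 Efficient Algorithms

Both algorithms assemble a solution from precomputed *options*. An option imposes linear constraints on a plan, or on part of one. These include a lower bound on the gain, called the *credit*, which is a multiple of $\epsilon G/K$ in $[0,G]$.

For each option, we minimize its cost within error $\epsilon\Delta/(2K)$ and keep the resulting volumes. For a whole plan, the cost is its excess.

For every credit, a small item has an uncached option and a light option at each node of its path. Light items together use at most $\eta\bar S_v$ at any node. We reserve this space and do not track them further.

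**Lemma 5.** Step 2 can be carried out with gain at least $\sum\gamma'_k-\epsilon G$, in time $2^{O(\chi\log^2(\chi/\epsilon))}(L\chi/\epsilon)^{O(1)}$.

*Proof.* Let $D=1+B\lceil\log 2N\rceil$. Let $\Sigma$ consist of $0$ and those numbers $(\eta/K)(1+\eta/(2D))^i$, $i\ge0$, that are at most $1-\eta$. Item $k$ gets a heavy option for each credit, each nonzero $\sigma\in\Sigma$, and each node $v$ between $0$ and $B-1$ hops above $o_k$. This option stores volume at most $\sigma\bar S_v$ at $v$.

Process the tree from the leaves upwards. The table at $v$ covers the items anchored in the subtree of $v$. It is indexed by the total credit, at most $G$, and by a recorded load in $\Sigma$ for $v$ and for each of its next $B-1$ ancestors. Each entry stores the least cost.

To build this table, take the children's tables and minimize out each child's own coordinate. Add one table of options for each item anchored at $v$. Merge all these tables in pairs along a balanced binary tree. A merge adds costs, credits and loads, rounds the loads up into $\Sigma$, and discards combinations that overflow. At the sink, return an entry of largest credit among those of cost at most $\Delta$.

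Recorded loads are upper bounds on the true heavy loads, as fractions of $\bar S_v$. So the output is feasible.

Now represent the solution of Lemma 4 by options, which is possible by (ii). Raising every heavy relative volume to at least $\eta/K$ adds at most $\eta$ per cache. After that, each contribution is rounded at most $D$ times. Every recorded load is therefore at most

$$(1+\eta/(2D))^D(1-3\eta)\le1-\eta .$$

So this solution is not discarded. Its cost is at most $\Delta$, and rounding its credits loses at most $\epsilon G$.

The running time is $|\Sigma|^{O(B)}(L\chi/\epsilon)^{O(1)}$. Put $\ell=\log(\chi/\epsilon)$ and $r=\log\log4N$. Then $B=O(\chi\ell+r)$ and $\log|\Sigma|=O(\ell+r)$. The inequality $x\log y\le x\log x+y$ gives $\chi\ell r=O(\chi\ell^2+\log N)$. Hence $B\log|\Sigma|=O(\chi\ell^2+\log N)$. ∎

When $\chi$ is large, the windows are too long to track cache by cache. The second algorithm instead tracks a few types of items passing through separator nodes.

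**Lemma 6.** Step 2 can be carried out with gain at least $\sum\gamma'_k-7\epsilon G$, in time $(L\chi/\epsilon)^{O(\epsilon^{-3}\log^4(N\chi/\epsilon))}$.

*Proof.* **Splitting a plan.** Let item $k$ be cached at $v$, and let $k\preceq u\preceq v$. Put $z=z_{k,u}$, and $\xi_w=z_{k,w}/z$ for $w\succeq u$. Put $c'_k=c_k-(\omega-1)$, so that $R_k\le c'_k\le\chi R_k$. Then

$$G_k=(g_k-R_kzd_u)+R_kz\,\Gamma, \tag{7}$$

$$X_k=R_k\sum_{k\preceq w\preceq u}\Theta_w+R_kz\,\Phi+\big((\omega-1)z+c'_kz\big)\xi_v, \tag{8}$$

where $\Gamma=d_u-\sum_{w\succeq v}l_w\xi_w$ and $\Phi=\sum_{w\succ u}\Theta_w/z$. All these terms are nonnegative. Since each $\Theta_w$ is homogeneous of degree one, $\Gamma$ and $\Phi$ depend only on $u$, $v$ and $\xi$.

**Tickets.** Decompose the tree by centroids: delete a node that leaves components of at most half the size, and recurse. The recursion has depth at most $1+\log N$. Each node $u$ is the centroid of exactly one component $C_u$.

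A *ticket of $u$* is held by an item $k\preceq u$ anchored in $C_u$, and is served at a node $v\succeq u$ in $C_u$. Below, $\alpha$ and $\beta$ are powers of $1+\epsilon$, and $\sigma$ is a power of $1+\eta$. All three lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. There are two kinds of ticket.

- A *short* ticket $(v,\sigma)$ names a node $v$ at most $J$ hops above $u$. The holder chooses a whole plan that stores at most $\sigma$ at $v$. Serving the ticket uses space $\sigma$ at $v$, with no cost and no gain.

- A *long* ticket is a triple $(\alpha,\beta,\sigma)$. The holder chooses its volumes up to $u$, subject to
$$\alpha\le R_kz\le(1+\epsilon)\alpha,\qquad c'_kz\le\beta,\qquad z\le\sigma .$$
Its gain and cost are the first terms of (7) and (8). A service at $v$ chooses $\xi$. It gains $\alpha\Gamma$, uses space $\sigma\xi_v$, and costs
$$(1+\epsilon)\alpha\Phi+((\omega-1)\sigma+\beta)\xi_v .$$

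We create holder and service options for every ticket and credit. A service option also bounds its space by a multiple of $\eta\bar S_v/K$. Every option is a convex program of the kind in Section 4.2.

A *selection* consists of one option per small item and a collection of services. It is *valid* if every ticket is held as often as it is served, and the services at each node $v$ use space at most $(1-\eta)\bar S_v$. Pair holders with services of the same ticket arbitrarily. By (7) and (8), this gives plans that respect the capacities $\bar S_v$. Their gain is at least the total credit, and their excess is at most the total cost.

**Few tickets suffice.** Take the solution of Lemma 4. For a heavy item cached at $v$, let $u$ be the first node deleted from the path between $o_k$ and $v$. Both ends of this path lie in $C_u$.

If $v$ is at most $J$ hops above $u$, give the item a short ticket of $u$, rounding its stored volume up to $\sigma$. Otherwise give it a long ticket, rounding $R_kz$ down to $\alpha$, and rounding $c'_kz$ and $z$ up to $\beta$ and $\sigma$.

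Costs grow by a factor of at most $1+\epsilon$, and loads by a factor of at most $1+\eta$. The holder and its service together gain at least $\gamma'_k/(1+\epsilon)$. Divide this amount between them as provisional credits, neither exceeding its own gain.

Put two of these items in the same *class* if their tickets agree in everything except $\sigma$, and their values $\lfloor\log\gamma'_k\rfloor$ agree. By (i) and (iii), each node $u$ has $O(\epsilon^{-2}\log^3(N\chi/\epsilon))$ classes.

Apply linear grouping to each class with $j>1/\epsilon$ members, as follows. Order the members by decreasing $\sigma$, and cut them into consecutive groups of $h=\lfloor\epsilon j\rfloor$. Reset the first $h$ holders and delete the last $h$ services. Pair holder $i+h$ with service $i$, and give both the largest $\sigma$ in the holder's group.

A holder's $\sigma$ can only increase, so its constraints still hold. A service's $\sigma$ can only decrease, so its space and cost do not grow and its gain is unchanged. The credit lost is at most $2h\max\gamma'_k\le4\epsilon\sum\gamma'_k$, with the maximum and the sum taken over the class. At most $2/\epsilon$ tickets remain in the class. Each node therefore has at most

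$$Q=O(\epsilon^{-3}\log^3(N\chi/\epsilon))$$

distinct tickets.

Finally, round credits down and service spaces up. Each relative load is at most $(1+\eta)(1-4\eta)+\eta\le1-\eta$, so the selection is valid. It uses at most $2K$ options. Its cost is at most $(1+\epsilon)(1-2\epsilon)\Delta+\epsilon\Delta\le\Delta$, and its credit is at least $\sum\gamma'_k-7\epsilon G$.

**Dynamic program.** For a component $C_u$, consider the $O(\log N)$ centroids of the components that strictly contain it. The table of $C_u$ stores least costs and is indexed by:

- a list of at most $Q$ tickets for each of these centroids;
- for each listed ticket, the number of holders minus the number of services in $C_u$, which lies in $[-K,K]$;
- the total credit, at most $G$.

To fill the table, enumerate the ticket list of $u$. Then add, one at a time, the items anchored at $u$, at most $K$ services at $u$, and the tables of the components of $C_u-u$. Track the space used at $u$, and limit it to $(1-\eta)\bar S_u$. Keep the entries in which all tickets of $u$ balance.

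At the top level, this finds a valid selection of cost at most $\Delta$ whose credit is at least that of the one constructed above. There are $(L\chi/\epsilon)^{O(1)}$ possible tickets, so the time is $(L\chi/\epsilon)^{O(Q\log N)}$. ∎

*Proof of Theorem 2.* For the correct guess, Algorithm 1 produces a solution that respects all capacities and uses energy at most $W+\zeta$. Compared with the reference solution, Step 1 loses at most $\epsilon G$. By Lemmas 4–6, Step 2 loses at most $21\epsilon G$. The gain is therefore at least

$$G^*-22\epsilon G\ge(1-44\epsilon)G^*\ge(1-45\epsilon)\mathrm{OPT}.$$

Multiplying the times in Lemmas 5 and 6 by the number of guesses gives (a) and (b). ∎

## 5 Conclusion

We showed that the compression and caching gain on a tree can be approximated within $1-\epsilon$, up to a numerical tolerance in the budget. For fixed $\epsilon$, the time needed depends on the cost ratio as follows.

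| Cost ratio | Algorithm | Lower bound, for small $\epsilon$ |
|---|---|---|
| $\chi=O(1)$ | polynomial time | |
| $\chi\le N^{O(1)}$ | quasi-polynomial time | not polynomial, under ETH |
| unrestricted | | NP-hard |

These are worst-case bounds with large constants, and we have not tested the algorithms experimentally. The best polynomial-time factor for unrestricted $\chi$ remains open.
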